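\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\MWM}{\textsc{mwm}}
\newcommand{\MCM}{\textsc{mcm}}
\newcommand{\tO}{\tilde O}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\poly}{\mathrm{poly}}

\title{$(1-\epsilon)$-Approximate Maximum Weighted Matching in\\ $\tO(1/\epsilon^2)$ Deterministic \textsf{CONGEST} Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Su showed that a $(1-\epsilon)$-approximate maximum weighted matching of a general graph can be computed in $\poly(1/\epsilon,\log n)$ rounds of the \congest{} model. The degree of their polynomial is large. Even for unweighted graphs, the best bound known was $\epsilon^{-4}\cdot\poly(\log n)$, due to Izumi, Kitamura, and Yamaguchi. We give a deterministic algorithm for general graphs with polynomially bounded integer weights that runs in $\epsilon^{-2}\cdot\poly(\log n)$ rounds.

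We derive it from an exact result. In the same number of rounds, one can delete at most $\epsilon\mu$ vertices, where $\mu$ is the size of a largest matching, and find a maximum weighted matching of the remaining graph. The main idea is to replace the alternating forest of Edmonds' algorithm by a bipartite graph that persists across augmentations and dual adjustments. An expansion property of this graph limits how much of it ever has to be rebuilt.
\end{abstract}

\section{Introduction}

Let $G=(V,E,w)$ be a graph with $n$ vertices and weights $w:E\to\{1,\dots,W\}$, where $W=\poly(n)$. The maximum weighted matching (\MWM) problem asks for vertex-disjoint edges of largest total weight. Its unit-weight case is the maximum cardinality matching (\MCM) problem. A $(1-\epsilon)$-\MWM{} is a matching with at least $1-\epsilon$ times the optimal weight. We write $\mu(G)$ for the size of a largest matching, and $\tO(\cdot)$ hides factors polynomial in $\log n$.

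In the \congest{} model, $G$ is also the communication network. Vertices have $O(\log n)$-bit identifiers and know $n$, $W$, and $\epsilon$. In one synchronous round, a vertex may send $O(\log n)$ bits to each neighbor. A linear dependence on $1/\epsilon$ is necessary, as one sees on a path with about $1/\epsilon$ vertices. The known upper bounds are much higher (see Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{$(1-\epsilon)$-approximate matching in \congest. The exponents for \cite{FMU22,HS23} are those recorded in \cite[Table 1]{IKY25}.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}\hline
Citation & Problem & Running Time\\\hline
\cite{AKO18} & \MWM{} (bipartite) & $\tO(\epsilon^{-2})$\\
\cite{FMU22} & \MCM & $\tO(\epsilon^{-63})$\\
\cite{MS25} & \MCM & $\tO(\epsilon^{-10})$\\
\cite{IKY25} & \MCM & $\tO(\epsilon^{-4})$\\
\cite{FFK21} & \MWM & $2^{O(1/\epsilon)}\cdot\poly(\log n)$\\
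\cite{HS23} & \MWM & $\tO(\epsilon^{-a})$ for a constant $a>63$\\
\textbf{this paper} & \MWM & $\tO(\epsilon^{-2})$\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item Bipartite graphs. Ahmadi, Kuhn, and Oshman \cite{AKO18} obtained a quadratic dependence on $1/\epsilon$ by rounding a fractional matching.
\item Unweighted general graphs. Fischer, Mitrovi\'c, and Uitto \cite{FMU22} gave the first polynomial dependence. Mitrovi\'c and Sheu \cite{MS25} lowered the exponent to $10$, and Izumi, Kitamura, and Yamaguchi \cite{IKY25} lowered it to $4$.
\item Weighted general graphs. Huang and Su \cite{HS23} replaced the exponential dependence of Faour, Fuchs, and Kuhn \cite{FFK21} by a polynomial one. They run the search of \cite{FMU22} inside the scaling algorithm of Duan and Pettie \cite{DP14}.
\end{itemize}

We obtain exponent $2$ for weighted general graphs. This improves the main theorem of \cite{HS23}, and it also improves the dependence on $\epsilon$ in the unweighted case.

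\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, a $(1-\epsilon)$-\MWM{} of a graph with polynomially bounded positive integer weights can be computed deterministically in $\tO(\epsilon^{-2})$ \congest{} rounds.
\end{theorem}

Theorem~\ref{thm:main} follows from $O(\log W)$ applications of the next result.

\begin{theorem}\label{thm:exact}
Under the same assumptions, one can compute deterministically in $\tO(\epsilon^{-2})$ \congest{} rounds a set $R$ of at most $\epsilon\mu(G)$ vertices and an exact \MWM{} of $G-R$.
\end{theorem}

We have not optimized the logarithmic factors, and we claim no improvement for constant $\epsilon$. Whether $\tO(1/\epsilon)$ rounds suffice remains open.

\subsection{Related Works and Other Approaches}

\paragraph{Semi-Streaming Model.} Chen \cite{Che26} and Terao \cite{Ter26} recently obtained $O(\epsilon^{-2})$ passes for \MCM{} in general graphs. Chen also obtained $O(\epsilon^{-2}\log(1/\epsilon))$ passes for \MWM. These algorithms do centralized work between passes, namely a cut partition or a convex program. A pass therefore does not evidently translate into $\tO(1)$ rounds.

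\paragraph{Ideas Used Here.} Our outer loop is Edmonds' algorithm \cite{Edm65} with scaling in the style of Gabow and Tarjan \cite{GT91}. Treating small blossoms locally and setting aside leftover free vertices between scales are ideas of Duan, Pettie, and Su \cite{DPS18}. Our allowances are a variant of the weight modifiers of \cite{CS22,HS23}, and the reduction to small diameter follows \cite{FFK21}. Matchings for different weight ranges are also combined in \cite{BCD25}.

Our flow routine uses Sherman's area-convex regularizer \cite{She17}, which was applied to bipartite matching in \cite{AJJST22}. See also the local algorithm for bipartite matching in \cite{CR26}. The routine returns short paths and a moving cut, as in \cite{HHS23}, and it rounds flows as in \cite{Coh95,AKO18}. Our trimming step adapts expander trimming \cite{SW19}, with fresh sink capacity in each step as in \cite{CMPS25}. What is new is the persistent search graph and its amortized analysis.

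\subsection{Technique Overview}

We keep every blossom at size $\tO(1/\epsilon)$. A step that communicates across blossoms may then cost $\tO(1/\epsilon)$ rounds, so we can afford only $\tO(1/\epsilon)$ steps in total. A scale may need about $1/\epsilon$ dual adjustments. Discovering nested blossoms from scratch may need another $1/\epsilon$ steps for each of them. Hence the search cannot be restarted.

An alternating forest is too fragile to keep, since one augmentation can destroy most of it. We keep only the inner and outer labels, together with the bipartite graph $H$ of all eligible edges between inner and outer nodes. With $f$ free outer nodes, a flow computation in $H$ either brings $\Omega(f/\log n)$ of them to places where the search can advance, or gives a cut along which the duals can be adjusted.

Labels must sometimes be erased, and the work spent on them is then lost. To bound this loss, we let each free outer node pay for $t=\tO(1/\epsilon)$ vertices that it can reach. A potential $\Phi$ measures by how much the corresponding Hall condition fails. An augmentation raises $\Phi$ by $O(t)$, and erasing labels is charged to a decrease in $\Phi$.

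Weights add two difficulties. A dual adjustment deletes edges of $H$, and expanding an inner blossom destroys routes through it. We perform both operations only in a part of $H$ that has just been trimmed to satisfy the Hall condition with room to spare. There, neither operation increases $\Phi$.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:scaling} gives the scaling framework. Section~\ref{sec:search} states the flow tools. Section~\ref{sec:iter} describes and analyzes the iterations within a scale. The appendices prove the reductions and the flow tools.

\section{Preliminaries and Assumptions}\label{sec:prelim}

We assume that $W$ is a power of two. We also assume $1/\epsilon\le\poly(n)$, since both theorems ask for an exact solution once $\epsilon<1/(nW)$. We write $\OPT(w)$ for the largest weight of a matching under $w$. An edge \emph{leaves} a set if exactly one of its endpoints is in the set.

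\paragraph{Dual Variables.} For nonnegative values $y$ on vertices and $z$ on vertex sets, let
\[
yz(uv)=y(u)+y(v)+\sum_{B\ni u,v}z(B),\qquad
\obj=\sum_v y(v)+\sum_B\lfloor|B|/2\rfloor\,z(B).
\]
The duals are \emph{feasible} for $w$ if $yz(e)\ge w(e)$ for every edge $e$. In that case $\obj\ge\OPT(w)$.

\paragraph{Blossoms.} A single vertex is a \emph{trivial} blossom. If disjoint blossoms are joined in an odd cycle, their union $B$ is a blossom and they are its children. The set $E_B$ of \emph{blossom edges} consists of the cycle edges and the blossom edges of the children.

We maintain a laminar family $\Omega$ of blossoms. It contains all trivial blossoms and the children of each of its members. The maximal members are called \emph{nodes}. A matching $M$ \emph{respects} $\Omega$ if $|M\cap E_B|=(|B|-1)/2$ for all $B\in\Omega$. The vertex of $B$ missed by these edges is its \emph{base}. A node is \emph{free} if its base is unmatched. We use two standard facts \cite{Edm65,Gal86}.

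\begin{itemize}
\item[(B1)] Each vertex of a node $B$ is joined to the base by an even alternating path in $E_B$ that meets every member of $\Omega$ in a subpath. Flipping this path in $M\cap E_B$ moves the base to that vertex and respects all blossoms inside $B$. Thus alternating paths between nodes lift to $G$.
\item[(B2)] If the weights are multiples of $2\delta$, Edmonds' algorithm finds a family $\Omega$ and optimal duals with the following properties. The $y$-values are multiples of $\delta$. The $z$-values are multiples of $2\delta$ and are supported on nontrivial members of $\Omega$. Every blossom edge has $yz(e)=w(e)$.
\end{itemize}

\paragraph{Segments.} Edge-disjoint paths and cycles with at least $\ell$ edges each can be divided deterministically into segments of between $\ell$ and $O(\ell)$ edges in $\tO(\ell)$ rounds, using \cite{CV86}.

\subsection{Assumption of $\tO(1/\epsilon)$ Weak Diameter}

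Appendix~\ref{app:red} proves the following lemma and derives Theorem~\ref{thm:main} from Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:diam}
To prove Theorem~\ref{thm:exact}, we may assume that a vertex cover $C$ of known size $c$ is given, and that any $r$ global sums can be computed and broadcast in $\tO(r+1/\epsilon)$ rounds. It then suffices to achieve $|R|\le\epsilon c/4$.
\end{lemma}

\section{The Scaling Framework}\label{sec:scaling}

The algorithm runs $O(\log n)$ scales, with $\delta=W,W/2,W/4,\dots$. Scale $\delta$ uses the weights $w_\delta(e)=2\delta\lceil w(e)/2\delta\rceil$. Let $N=13c$. Choose an integer $K=O(\epsilon^{-1}\log n)$ such that $N/K$ times the number of scales is at most $\epsilon c/4$. Put
\[
J=\lceil\log_2n\rceil+2,\qquad s=2400JK,\qquad t=10s,\qquad L=32Jt.
\]
Thus $s$, $t$, and $L$ are all $\tO(1/\epsilon)$.

Besides $M$, $\Omega$, $y$, and $z$, we maintain a label \emph{outer}, \emph{inner}, or \emph{neutral} on each node. A free outer node is called a \emph{hole}, and $f$ denotes the number of holes. We also maintain nonnegative \emph{allowances} $p(B)$ for $B\in\Omega$ and $q(e)$ for $e\in E$.

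\paragraph{Eligible Edges.} Let $a(e)$ be $q(e)$ plus the sum of $p(B)$ over all $B\in\Omega$ that $e$ leaves. The edge $e$ is \emph{eligible} if
\[
yz(e)\le w_\delta(e)+\delta+a(e).
\]

\begin{property}[Relaxed Complementary Slackness]\label{prop}\leavevmode
\begin{enumerate}
\item \textbf{Feasibility.} The duals are feasible for $w_\delta$. The $y$-values are multiples of $\delta$. The $z$-values are multiples of $2\delta$, supported on nontrivial members of $\Omega$.
\item \textbf{Blossoms.} $M$ respects $\Omega$, and each node has at most $s$ vertices. All matched edges and blossom edges are eligible.
\item \textbf{Labels.} No inner node is free. A matched edge between two nodes joins an inner node to an outer node, or joins two neutral nodes. Every nontrivial neutral node has $z>0$.
\item \textbf{Bounded Error.} The quantity
\[
\Pi=\sum_eq(e)+2\sum_{B\in\Omega}p(B)+\sum_{v\text{ free, in a neutral node}}y(v)
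\]
is at most one eighth of the decrease in $\obj$ since the scale began.
\end{enumerate}
\end{property}

Whenever a nontrivial neutral node $B$ has $z(B)=0$, we \emph{dissolve} it. This removes $B$ from $\Omega$, makes its children neutral, and adds $p(B)$ to $q(e)$ for the matched edge $e$ leaving $B$, if there is one. That edge stays eligible, and $\Pi$ does not increase. Dissolving is done automatically after every operation below.

Initially $\delta=W$, all blossoms are trivial, $y=2\delta$ on $C$, and $y=0$ elsewhere. Each scale consists of four steps.

\begin{enumerate}
\item Set $p=q=0$. Reset $M$ so that it respects $\Omega$ and all nodes are free. A node containing a vertex with $y=0$ gets such a vertex as its base and becomes neutral. All other nodes become outer.
\item While $f>N/K$, perform the iteration of Section~\ref{sec:iter}.
\item Delete the base of every hole from $G$ and add it to $R$. If $\delta<1/(4c)$, return $M$ and $R$.
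\item Halve $\delta$. On what remains of each node $B$, apply (B2) to $G[B]$ with the weights $w_\delta(uv)-y(u)-y(v)$. Add the resulting vertex duals to $y$. Replace $\Omega$ and $z$ inside $B$ by the resulting blossoms and their duals.
\end{enumerate}

The next lemma is proved in Appendix~\ref{app:scaling}.

\begin{lemma}\label{lem:scaling}
Suppose that all iterations so far have preserved Property~\ref{prop} and have not increased $f$. Then the following hold.
\begin{enumerate}
\item[(a)] After Step 1 of a scale, Property~\ref{prop} holds and $\obj\le\OPT(w_\delta)+8\delta c$.
\item[(b)] During Step 2, the nodes that are inner, outer, or nontrivial contain at most $N$ vertices in total.
\item[(c)] If the algorithm returns, then $|R|\le\epsilon c/4$ and $M$ is an exact \MWM{} of $G-R$.
\end{enumerate}
\end{lemma}

\subsection{Measuring Progress in each Scale}

The \emph{search graph} $H$ is the bipartite graph formed by the inner nodes, the outer nodes, and the eligible edges between the two sides. For a set $Z$ of its nodes, let $\|Z\|$ be the number of vertices they contain. Let $\sigma(Z)$ be the number of outer nodes in $Z$ minus the number of inner nodes in $Z$.

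A set is \emph{closed} if it contains all neighbors of its inner nodes. It is \emph{open} if it contains all neighbors of its outer nodes. An induced subgraph $H[U]$ is \emph{$r$-expanding} if every set $Z$ that is closed in $H[U]$ satisfies $\|Z\|\le r\sigma(Z)$. Define
\[
\Phi=\max_{Z\text{ closed in }H}\bigl(\|Z\|-t\,\sigma(Z)\bigr).
\]
A closed set contains the mates of its inner nodes. So $\sigma(Z)$ counts the outer nodes of $Z$ that have no mate in $Z$, and $0\le\Phi\le N$.

Let $\Gamma$ be the number of members of $\Omega$ contained in outer nodes, minus the number of members properly contained in other nodes. A node $B$ contains fewer than $2|B|$ members, so $|\Gamma|\le2N$. Making an outer node $B$ neutral lowers $\Gamma$ by at most $4|B|$. Dissolving only raises $\Gamma$. Our measure of progress is
\[
\Psi=\Gamma-7\Phi\in[-9N,2N].
\]
It is used only in the analysis. Flipping an even alternating path of $H$ that starts at a hole moves that hole. Such a flip preserves $H$, $\Psi$, $f$, and Property~\ref{prop}.

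\begin{lemma}\label{lem:remove}
Making a hole neutral lowers $\Psi$ by at most $8t$.
\end{lemma}
\begin{proof}
A closed set of the new graph, together with the former hole, is closed in the old graph. So $\Phi$ grows by at most $t$. Also, $\Gamma$ drops by at most $4s\le t$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $U$ be open in $H$. Suppose that $H$ changes to $H'$, keeping all nodes outside $U$ and all edges at inner nodes outside $U$. Let $U'$ consist of the other nodes of $H'$. If $H'[U']$ is $t$-expanding, then $\Phi$ does not increase.
\end{lemma}
\begin{proof}
Let $Z$ be closed in $H'$. Inner nodes outside $U$ have no $H$-neighbors in $U$, so $Z\setminus U'$ is closed in $H$. It contributes at most the old $\Phi$ to $\|Z\|-t\sigma(Z)$. The set $Z\cap U'$ is closed in $H'[U']$ and contributes at most $0$.
\end{proof}

\section{The Parallel Path Search}\label{sec:search}

The three lemmas of this section are proved in Appendix~\ref{app:flow}.

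A \emph{network} is a directed graph with $O(1)$ points at each vertex of $G$ and $O(1)$ arcs along each edge or within each vertex. Its capacities are at most $\poly(n)$. \emph{Source arcs} have no tail, and \emph{sink arcs} have no head. A \emph{flow} $\phi$ is a nonnegative vector that obeys the capacities. It need not be conserved, and $\mathrm{ex}_\phi(v)$ denotes inflow minus outflow at $v$.

A \emph{potential} $\pi$ assigns a value in $[0,1]$ to each point. Its \emph{drop} on an arc $e$ is $\nabla_e\pi=\pi(\mathrm{tail})-\pi(\mathrm{head})$, where a missing tail has value $1$ and a missing head has value $0$. With $r^+=\max(r,0)$, define
\[
\val_\gamma(\phi)=\sum_{e\text{ source arc}}\phi_e-\sum_v\mathrm{ex}_\phi(v)^+-\gamma\|\phi\|_1,\qquad
\cut_\gamma(\pi)=\sum_e\mathrm{cap}(e)\,(\nabla_e\pi-2\gamma)^+ .
\]

\begin{lemma}\label{lem:flow}
For $1/\poly(n)\le\gamma\le1$ and any constant $a$, one can compute in $\tO(1/\gamma)$ rounds a flow and a potential with $\cut_\gamma(\pi)\le\val_\gamma(\phi)+n^{-a}$.
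\end{lemma}

A \emph{unit} is a set of at most $2s$ vertices with a spanning tree in $G$. A \emph{unit graph} is a directed graph on units, in which each arc is given by an edge of $G$ and each vertex lies in at most two units. Some units are sources and some are sinks; a unit may be both.

A \emph{price function} $\lambda$ assigns a nonnegative multiple of $1/(2L)$ to each unit, and $|\lambda|$ is the sum of the prices. A unit $Q$ has \emph{length} $\lambda(Q)+|Q|/L$. The length of a path is the total length of its units, including the first and the last.

\begin{lemma}\label{lem:paths}
In a unit graph, one can compute in $\tO(s)$ rounds a set $\mathcal P$ of unit-disjoint source--sink paths and a price function $\lambda$, such that $|\lambda|\le|\mathcal P|$ and every source--sink path has length at least $1$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
Given a unit graph with disjoint units and a price function $\lambda$, one can divide the units in $\tO(s)$ rounds into \emph{near} units, a boundary $X$, and a set $F$ of \emph{far} units, such that:
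\begin{enumerate}
\item The near units are spanned by a computed forest rooted at sources, in which each path from a root has length at most $1/2$.
\item No source is far, and no arc goes from a near unit to a far unit.
\item $|X|\le3J|\lambda|+\|F\|/(4t)$, where $\|F\|$ is the number of vertices in far units.
\end{enumerate}
\end{lemma}

\section{Augmentation, Blossom Shrinking, and Dual Adjustment}\label{sec:iter}

This section proves the following theorem. With Lemmas~\ref{lem:diam} and~\ref{lem:scaling}, it gives Theorem~\ref{thm:exact}.

\begin{theorem}\label{thm:scale}
The iterations described below preserve Property~\ref{prop} and never increase $f$. Each scale takes $\tO(s^2)$ rounds.
\end{theorem}

The \emph{pair unit} of an outer node consists of that node and its mate, if it has one. There is an arc from a pair unit $Q$ to another pair unit $Q'$ when $H$ joins the outer node of $Q$ to the inner node of $Q'$. A path of pair units starting at a hole is an alternating path. Flipping it moves the hole to its last outer node.

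The following tool is proved in Section~\ref{sec:trim}.

\begin{lemma}[Trimming]\label{lem:trim}
Let $U_0$ be open, and let $m$ of its inner nodes have their mates outside $U_0$. In $\tO(s)$ rounds one can find an open set $U\subseteq U_0$ such that $H[U]$ is $4s$-expanding and
\[
\sigma(U)\ge\sigma(U_0)-m-N/s .
\]
In the same time one can move holes by flips in $H$ so that every inner node of $U$ has its mate in $U$.
\end{lemma}

A nontrivial inner node with $z=0$ is \emph{expired}. Its \emph{pieces} are the maximal members of $\Omega$ inside it that are trivial or have $z>0$. They partition the node. We call the following units \emph{targets}:
\begin{itemize}
\item each free neutral node, and each matched pair of neutral nodes;
\item each piece of an expired node;
\item each single vertex of an outer node.
\end{itemize}
An outer node \emph{touches} a target if an eligible edge leaves the node and ends in the target.

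\paragraph{One Iteration.} Let $k=f/(200J)$. Since $f>N/K$, we have
\begin{equation}\label{eq:small}
N/s\le k/12 .
\end{equation}
\begin{enumerate}
\item Apply Lemma~\ref{lem:trim} to all of $H$, and let $U$ be the result.
\item Take the pair units of $U$ with their arcs. Add the targets, with an arc from each pair unit to every target that its outer node touches. The sources are the holes of $U$. The sinks are the targets and the pair units whose outer node has a vertex with $y=0$. Obtain $\mathcal P$ and $\lambda$ from Lemma~\ref{lem:paths}.
\item If $|\mathcal P|<k$, adjust the duals by Lemma~\ref{lem:dual} and end the iteration.
\item Otherwise, flip each path up to its last pair unit. Each path now has its own hole in $U$, which has a vertex with $y=0$ or touches the path's target. Act on the most frequent of the following three cases. It covers at least $k/3$ paths.
\begin{enumerate}
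\item The path ends at a pair unit or at a free neutral node. Move the base of the hole to a vertex with $y=0$, or match the hole to that neutral node, respectively. Make the hole neutral.
\item The path ends at a neutral pair or at a piece. Apply Lemma~\ref{lem:grow}.
\item The path ends at a vertex of an outer node. Apply Lemma~\ref{lem:bridge}.
\end{enumerate}
\end{enumerate}
Case (a) removes at least $k/3$ holes. It matches only eligible edges and does not increase $\Pi$, so it preserves Property~\ref{prop}.

\subsection{Correctness of an Iteration}

\begin{lemma}[Dual Adjustment]\label{lem:dual}
If $|\mathcal P|<k$, one can lower $\obj$ by at least $\delta f/2$, preserving Property~\ref{prop} and not decreasing $\Psi$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sweep} to the pair units of $U$, with the prices $\lambda$. No near unit is a sink, so $y\ge\delta$ on every near outer node. A target touched by a near outer node has length at least $1/2$, and hence price at least $1/4$. There are at most $4k$ such targets.

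Let $U_0$ consist of the near outer nodes and their neighbors in $H$. The holes of $U$ that are not near, and the inner nodes of $U_0$ with mates outside $U_0$, lie in distinct units of $X$. Thus $\sigma(U_0)\ge\sigma(U)-|X|$ and $m\le|X|$. Trim $U_0$ to a set $U_1$. By \eqref{eq:small} and $|X|\le3Jk+N/(4t)$,
\[
\sigma(U_1)\ge f-2N/s-2|X|\ge f-7Jk .
\]

To \emph{lower} a blossom $B$, subtract $\delta$ from its $y$-values and, if $B$ is nontrivial, add $2\delta$ to $z(B)$. This subtracts $\delta$ from $\obj$ and from $yz(e)$ for each edge $e$ leaving $B$. Other edges are unaffected. \emph{Raising} is the inverse operation. We do the following simultaneously.
\begin{itemize}
\item Lower each outer node of $U_1$.
\item Raise each inner node of $U_1$ that is not expired.
\item For each target touched by an outer node of $U_1$, raise the one or two blossoms that form it, and add $\delta$ to their allowances $p$.
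\end{itemize}
Every raised blossom is trivial or had $z\ge2\delta$. So the duals remain nonnegative, and they keep their granularity.

\emph{Feasibility.} An ineligible edge had $yz(e)\ge w_\delta(e)+2\delta$ and loses at most $2\delta$. If an eligible edge leaves a lowered node, then it also leaves a raised blossom at its other end. So its $yz$-value does not decrease. This includes an edge between two lowered nodes, because both of its endpoints are raised as targets.

\emph{Eligibility.} Raising a target does not change $yz(e)-a(e)$. Hence an edge can become ineligible only if it leaves an inner node of $U_1$ and does not end in an outer node of $U_1$. Such an edge is not a blossom edge. By Lemma~\ref{lem:trim}, it is not matched. It is also not an edge of $H[U_1]$, nor an edge of $H$ at an inner node outside $U_1$. Adding edges preserves expansion, so Lemma~\ref{lem:split} shows that $\Phi$ does not increase. Also, $\Gamma$ does not decrease.

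\emph{Error.} At most $8k$ blossoms are raised as targets. So $\obj$ drops by at least $\delta(\sigma(U_1)-8k)\ge\delta f/2$. Each of these blossoms adds at most $3\delta$ to $\Pi$. The total is at most $24k\delta\le\delta f/16$.
\end{proof}

\begin{lemma}[Growth and Expansion]\label{lem:grow}
In case (b), one can raise $\Psi$ by at least $k/3$, preserving Property~\ref{prop}.
\end{lemma}
\begin{proof}
If a hole touches its neutral pair at the node $B_0$, label $B_0$ inner and its mate $B_1$ outer. Call $(B_0,B_1)$ the \emph{chain} of this hole.

Next, consider an expired node $S$ that contains the target of some path. It lies in $U$, because $U$ is open. Choose one such path, and let $e$ be the edge by which its hole touches the target. Remove from $\Omega$ all blossoms in $S$ that properly contain a piece. By (B1), the pieces contain an alternating path $B_0,\dots,B_{2j}$ from the end of $e$ to the base of $S$. Label its pieces inner and outer alternately, starting with inner, and call it the chain of the hole. The other pieces are matched in pairs and become neutral.

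Each removed blossom $B$ is left by one matched edge. It is also left by at most one unmatched edge of the chain, counting $e$. Indeed, these unmatched edges belong to a matching that respects the old $\Omega$, namely the one that matches $S$ through $e$. Add $p(B)$ to $q$ on these at most two edges. They remain eligible and $\Pi$ does not increase, so Property~\ref{prop} is preserved.

Each neutral pair used raises $\Gamma$ by at least one, and so does each piece that becomes a node. The targets are distinct, so $\Gamma$ rises by at least $k/3$.

Let $U'$ be $U$ without the expanded nodes and with all chains added. By Lemma~\ref{lem:split}, it remains to show that $U'$ induces a $t$-expanding graph. Let $Z'$ be closed in that graph. All inner nodes of $U'$ have their mates in $U'$. So $\sigma(Z')$ counts the outer nodes of $Z'$ that have no mate in $Z'$.

Suppose that a chain meets $Z'$, and take its first node in $Z'$. If this node is outer, its mate precedes it, so it is counted by $\sigma(Z')$. If it is inner, closedness forces it to be $B_0$. Then the hole of the chain is in $Z'$ and is counted. Different chains have different holes, so at most $\sigma(Z')$ chains meet $Z'$.

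Let $Z$ be $Z'$ without its chain nodes. This set was closed in the old $H[U]$. Deleting a chain deprives at most one remaining outer node of its mate, so $\sigma(Z)\le2\sigma(Z')$. A chain has at most $2s$ vertices. Therefore
\[
\|Z'\|\le4s\cdot2\sigma(Z')+2s\,\sigma(Z')=t\,\sigma(Z').\qedhere
\]
\end{proof}

\begin{lemma}[Augmentation or Shrinking]\label{lem:bridge}
In case (c), one can either make $\Omega(k/(tJ^2))$ holes neutral or raise $\Psi$ by at least $k/6$, preserving Property~\ref{prop}.
\end{lemma}
\begin{proof}
We have $h\ge k/3$ distinct holes $u_1,\dots,u_h$. The hole $u_i$ has an eligible edge $e_i$ to a vertex $v_i$ of an outer node $B_i\ne u_i$. The vertices $v_i$ are distinct. We now use the pair units of all of $H$, and we name a unit by its outer node.

\emph{Augmentation.} Give each hole the identifier of one of its vertices. For each bit position and each $b\in\{0,1\}$, call Lemma~\ref{lem:paths} as follows. The sources are the holes whose bit equals $b$. The sinks are the $B_i$ for which the bit of $u_i$ differs from $b$.

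Suppose that some call returns at least $k'$ paths, where $k'=\Theta(k/(tJ^2))$ is fixed below. Flip these paths. Each ends at a sink $B_i$, which becomes a hole. The corresponding holes $u_i$ are distinct. They lie on no path, since they are not sources and have no incoming arcs. Match each such $B_i$ to its $u_i$ through $e_i$, and make both neutral. This is the first outcome.

Otherwise, let $\lambda$ now denote the sum of the price functions of all the calls. Then $|\lambda|=O(Jk')$, and we fix $k'$ so that $25Jt|\lambda|\le k/12$. Any two holes differ in some bit. Hence
\begin{equation}\label{eq:foreign}
\text{every path to $B_i$ from a hole other than $u_i$ has length at least $1$.}
\end{equation}

\emph{Shrinking.} Apply Lemma~\ref{lem:sweep} with all holes as sources. Call $i$ \emph{good} if $B_i$ is near and the tree containing it has at most $s$ vertices and total price at most $1/8$. By \eqref{eq:foreign}, a near $B_i$ lies in the tree rooted at $u_i$. The trees are disjoint and the $v_i$ are distinct, so the number $g$ of good indices satisfies
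\begin{equation}\label{eq:good}
g\ge h-\|F\|-s|X|-N/s-8|\lambda| .
\end{equation}
For each good $i$, the tree path from $u_i$ to $B_i$ and the edge $e_i$ form an odd cycle of nodes. Shrink it to a new outer blossom with $z=p=0$. This blossom is a hole with at most $s$ vertices. Also make both nodes of every far unit neutral; no far unit is a hole. These changes preserve Property~\ref{prop}, and $\Gamma$ changes by at least $g-4\|F\|$.

\emph{The change in $\Phi$.} For good $i$, let $T_i$ be the set of units in the tree of $u_i$ that can reach $B_i$ through units of that tree, using any arcs. It contains the shrunk cycle. We claim that each arc into $T_i$ comes from $T_i\cup X\cup F$. If not, such an arc comes from a near unit in the tree of another hole. The units in the tree of $u_i$ have total length at most $1/8+s/L<1/4$. So the other hole reaches $B_i$ within length $3/4$, contradicting \eqref{eq:foreign}.

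Let $Z'$ be closed in the new search graph. Form a set $Z$ of old nodes by replacing each new blossom in $Z'$ by the nodes of its set $T_i$. Then add the nodes of all far units and the outer nodes of the units in $X$. The claim and Lemma~\ref{lem:sweep}(2) show that $Z$ is closed in the old graph.

Each $T_i$ consists of one hole and matched pairs, and $F$ consists of matched pairs. So $\sigma(Z)\le\sigma(Z')+|X|$, while $\|Z\|\ge\|Z'\|+\|F\|$. Thus $\Phi$ changes by at most $t|X|-\|F\|$.

By \eqref{eq:good}, Lemma~\ref{lem:sweep}(3), and \eqref{eq:small}, the change in $\Psi$ is at least
\[
h-N/s-8|\lambda|+2\|F\|-8t|X|\ \ge\ h-N/s-25Jt|\lambda|\ \ge\ k/6.\qedhere
\]
\end{proof}

\subsection{Proof of the Trimming Lemma}\label{sec:trim}

Start with $U=U_0$ and $\theta=2$. Give an inner node $v$ the capacity $4s+\theta|v|$, and an outer node $v$ the capacity $4s-\theta|v|$. We maintain values $x_e\ge0$ on the edges of $H[U]$ whose sum at each node is at most its capacity. The \emph{gap} of a node is its unused capacity. Let $d$ be the total gap of the inner nodes.

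Initially, each matched edge inside $U_0$ carries the capacity of its outer node. So $d$ starts at a value $d_0\le2N+4sm$. Each step below multiplies $d$ by at most $35/36$ and lowers $\theta$ by at most $\eta$. We stop when $d<1$, after $O(\log n)$ steps. We choose $\eta=\Theta(1/\log n)$ so that $\theta\ge1$ throughout.

At the end, let $Z$ be closed in $H[U]$. All edges at its inner nodes end at its outer nodes. Comparing capacities gives $\theta\|Z\|\le4s\,\sigma(Z)+d$. By integrality, $\|Z\|\le4s\,\sigma(Z)$, as required.

\paragraph{One Step.} Let $\gamma=\eta/(540s)$. Build a network on the vertices in the nodes of $U$, using a rooted spanning tree of each node.
\begin{itemize}
\item Each tree edge gives two opposite arcs of capacity $d/\gamma$.
\item Each edge $e$ of $H[U]$ gives an inner-to-outer arc of capacity $d/\gamma$ and a reverse arc of capacity $x_e$.
\item The root of an inner node $v$ has a source arc with capacity equal to its gap, and a sink arc of capacity $\eta|v|$.
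\item The root of an outer node $v$ has a sink arc with capacity equal to its gap plus $\eta|v|$.
\end{itemize}
Obtain $\phi$ and $\pi$ from Lemma~\ref{lem:flow}.

\emph{Case 1: $\val_\gamma(\phi)\ge d/36$.} Add the net inner-to-outer flow to $x$, and lower $\theta$ by $\eta$. The gap of an inner node is now at most its old gap, minus its source flow, plus the positive excess at its points. The overload of an outer node is at most the positive excess at its points. So inner gaps and outer overloads total at most $d-\val_\gamma(\phi)$. Decreasing $x$ to remove all overloads does not increase this total. The new $d$ is at most $35d/36$.

\emph{Case 2: $\val_\gamma(\phi)<d/36$.} Then $\kappa=\cut_\gamma(\pi)\le d/18$. In particular, $\pi$ drops by at most $3\gamma$ along each arc of capacity $d/\gamma$. For a node $v$, let $\pi(v)$ be the value at its root, and put
\[
I(v)=[\,\pi(v)-3\gamma|v|,\ \pi(v)+3\gamma|v|\,].
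\]
For $r\in[1/3,2/3]$, let $Z_r$ consist of the inner nodes with $\min I(v)>r$ and the outer nodes with $\max I(v)>r$. The bound on drops shows that $Z_r$ is closed in $H[U]$. Its \emph{cost} is the sum of three terms: the gaps of inner nodes outside $Z_r$, the gaps of outer nodes in $Z_r$, and the $x$-values of edges with exactly one end in $Z_r$.

Choose $r$ uniformly at random for the analysis. An inner node outside $Z_r$ has $\pi(v)\le3/4$, and an outer node in $Z_r$ has $\pi(v)\ge1/4$. Their source and sink arcs, respectively, contribute at least a fifth of their capacities to $\kappa$. So the first two terms total at most $5\kappa$. By the same argument, the nodes with $\pi(v)\ge1/4$ contain at most $5\kappa/\eta$ vertices.

Consider an edge from a vertex $a$ of an inner node $v$ to a vertex $b$ of an outer node $u$. It contributes to the third term only if $r$ lies in $I(v)$, in $I(u)$, or in $[\pi(a)+2\gamma,\pi(b)]$. The last possibility contributes at most $3\kappa$ in expectation, by the reverse arcs. For any node $v$, the event $r\in I(v)$ requires $\pi(v)\ge1/4$ and has probability at most $18\gamma|v|$. The $x$-values at $v$ total at most $6s$. These events therefore contribute at most $108\gamma s\cdot5\kappa/\eta=\kappa$.

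The expected cost is thus at most $9\kappa\le d/2$. The cost is a step function of $r$ whose breakpoints have $O(\log n)$ bits. We find an $r$ of cost at most $d/2$ deterministically, by repeatedly keeping the half-interval with the smaller average. This takes $O(\log n)$ global sums.

Remove $Z_r$ from $U$. The set $U$ stays open, and the new $d$ is at most the cost. Comparing capacities in $Z_r$ gives $4s\,\sigma(Z_r)\le2\|Z_r\|+d/2$. Each removal at least halves $d$. So the total $\sigma$ removed over all steps is at most $(2N+d_0)/(4s)\le m+N/s$.

\paragraph{Moving the Holes.} Let $Y$ be the set of inner nodes of $U$ with mates outside $U$. Take the pair units of the outer nodes of $U$, with the holes as sources. Add each node of $Y$ as a sink unit, with arcs from its neighbors in $H[U]$. Apply Lemma~\ref{lem:paths}. Flipping a returned path, together with the matched edge at its last node, reduces $|Y|$ by one.

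To count these paths, apply Lemma~\ref{lem:sweep} to the returned prices. No node of $Y$ is near. The nodes of the far units and the outer nodes of $X$ form a closed set of $H[U]$ with $\sigma=|X|-|Y|$. Expansion gives $\|F\|\le4s(|X|-|Y|)$. Hence
\[
|Y|\le|X|-\|F\|/(4s)\le3J|\mathcal P| .
\]
So $O(\log^2n)$ repetitions make $Y$ empty. Every step of the proof takes $\tO(s)$ rounds. \qed

\subsection{Implementation and Runtime Analysis}

Each node $B$ has a leader that stores $E_B$ and the blossoms inside $B$, with their $z$- and $p$-values. This is $O(|B|)$ words, communicated along a spanning tree in $E_B$. Each vertex stores its $y$-value, its label, and the total allowance of the blossoms containing it. Both endpoints of an edge $e$ store $q(e)$. Eligibility between nodes can then be tested in one round.

Changing a base, dissolving, expanding, and shrinking each involve $O(s)$ vertices. They take $O(s)$ rounds, in parallel on disjoint sets. An iteration also makes $\poly(\log n)$ calls to the lemmas of Section~\ref{sec:search} and computes $\poly(\log n)$ further global sums. So an iteration takes $\tO(s)$ rounds.

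For Step 4 of a scale, each leader collects the at most $s^2$ edges of $G[B]$ and runs Edmonds' algorithm locally. A vertex that was just deleted still relays messages. This takes $O(s^2)$ rounds, once per scale.

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
We have checked Property~\ref{prop} in every case, and no operation increases $f$. Consider the iterations in which $f_0/2<f\le f_0$, for some $f_0$. In these iterations $k=\Theta(f_0/J)$. There are three kinds.
\begin{itemize}
\item A dual adjustment lowers $\obj$ by at least $\delta N/(2K)$. By Lemma~\ref{lem:scaling}(a) and feasibility, there are $O(K)$ of them.
\item Case (a) and the first outcome of case (c) remove $\Omega(k/(tJ^2))$ holes. They occur $O(tJ^3)$ times. By Lemma~\ref{lem:remove}, they lower $\Psi$ by at most $8tf_0$ in total.
\item Every other iteration raises $\Psi$ by at least $k/6$. By the range of $\Psi$ and \eqref{eq:small}, there are $O((N+tf_0)/k)=O(tJ)$ of these.
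\end{itemize}
There are $O(\log n)$ ranges of $f$. So a scale has $\tO(s)$ iterations and takes $\tO(s^2)$ rounds.
\end{proof}

{\small
\begin{thebibliography}{AJJST22}
\setlength{\itemsep}{0pt}
\bibitem[AJJST22]{AJJST22} S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA 2022.
\bibitem[AKO18]{AKO18} M. Ahmadi, F. Kuhn, and R. Oshman. Distributed approximate maximum matching in the CONGEST model. DISC 2018.
\bibitem[BCD+25]{BCD25} A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford, and T.-W. Tu. Matching composition and efficient weight reduction in dynamic matching. SODA 2025.
\bibitem[Che26]{Che26} J. Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework. arXiv:2611.02105.
\bibitem[CMPS25]{CMPS25} D. Chen, S. Meierhans, M. Probst Gutenberg, and T. Saranurak. Parallel and distributed expander decomposition: Simple, fast, and near-optimal. arXiv:2410.13451.
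\bibitem[Coh95]{Coh95} E. Cohen. Approximate max-flow on small depth networks. SIAM J. Comput., 1995.
\bibitem[CR26]{CR26} E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\epsilon)}$ queries. arXiv:2611.06024.
\bibitem[CS22]{CS22} Y.-J. Chang and H.-H. Su. Narrowing the LOCAL--CONGEST gaps in sparse networks via expander decompositions. PODC 2022.
\bibitem[CV86]{CV86} R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. Information and Control, 1986.
\bibitem[DP14]{DP14} R. Duan and S. Pettie. Linear-time approximation for maximum weight matching. J. ACM, 2014.
\bibitem[DPS18]{DPS18} R. Duan, S. Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. ACM Trans. Algorithms, 2018.
\bibitem[Edm65]{Edm65} J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards B, 1965.
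\bibitem[FFK21]{FFK21} S. Faour, M. Fuchs, and F. Kuhn. Distributed CONGEST approximation of weighted vertex covers and matchings. arXiv:2111.10577.
\bibitem[Fis17]{Fis17} M. Fischer. Improved deterministic distributed matching via rounding. DISC 2017.
\bibitem[FMU22]{FMU22} M. Fischer, S. Mitrovi\'c, and J. Uitto. Deterministic $(1+\epsilon)$-approximate maximum matching with $\poly(1/\epsilon)$ passes in the semi-streaming model and beyond. STOC 2022.
\bibitem[Gal86]{Gal86} Z. Galil. Efficient algorithms for finding maximum matching in graphs. ACM Computing Surveys, 1986.
\bibitem[GT91]{GT91} H. Gabow and R. Tarjan. Faster scaling algorithms for general graph-matching problems. J. ACM, 1991.
\bibitem[HHS23]{HHS23} B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast. STOC 2023.
\bibitem[HS23]{HS23} S.-E. Huang and H.-H. Su. $(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings. arXiv:2212.14425; preliminary version in PODC 2023.
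\bibitem[IKY25]{IKY25} T. Izumi, N. Kitamura, and Y. Yamaguchi. Forgetting alternation and blossoms: A new framework for fast matching augmentation and its applications to sequential/distributed/streaming computation. arXiv:2511.08210.
\bibitem[KV05]{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
\bibitem[MS25]{MS25} S. Mitrovi\'c and W.-H. Sheu. A framework for boosting matching approximation: Parallel, distributed, and dynamic. arXiv:2503.01147.
\bibitem[MU21]{MU21} Y. Maus and J. Uitto. Efficient CONGEST algorithms for the Lov\'asz local lemma. arXiv:2108.02638.
\bibitem[RG20]{RG20} V. Rozho\v{n} and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.
\bibitem[She17]{She17} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.
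\bibitem[SW19]{SW19} T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. SODA 2019.
\bibitem[Ter26]{Ter26} T. Terao. Improved pass complexity for semi-streaming matching in general graphs via budgeted price approach. arXiv:2610.22718.
\end{thebibliography}}

\appendix

\section{The Two Reductions}\label{app:red}

We use the following network decomposition theorem \cite[Theorem 3.4]{MU21}, which builds on \cite{RG20}. For any $\rho\ge1$, a deterministic $\tO(\rho)$-round \congest{} algorithm partitions $V$ into clusters with $O(\log n)$ colors. Clusters of the same color are at distance more than $\rho$. Each cluster has a Steiner tree of depth $\tO(\rho)$, and each edge lies in $\poly(\log n)$ of these trees.

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
Compute a maximal matching in $O(\log^3n)$ rounds \cite{Fis17}. Its endpoints form a vertex cover $C$ with $|C|\le2\mu(G)$. Compute the decomposition with $\rho$ a sufficiently large multiple of $\epsilon^{-1}\log n$, and process the colors in order.

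Each cluster of the current color runs a breadth-first search in the remaining graph, starting from its remaining vertices of $C$, if it has any. Let $c_i$ be the number of vertices of $C$ within distance $i$. Some $i\le\rho/2-2$ satisfies $c_{i+2}\le(1+\epsilon/4)c_i$, since otherwise the counts would exceed $n$. Delete the vertices of $C$ at distances $i+1$ and $i+2$. The other vertices within distance $i+1$ form a \emph{part} and leave the remaining graph. Since $C$ is a cover, no edge joins the part to a remaining vertex. Searches of the same color do not meet.

In the end, only isolated vertices remain outside the parts. At most $\epsilon|C|/4$ vertices have been deleted. Each part computes sums by pipelining over its search forest and its Steiner tree. We treat the parts in parallel, each with its share of $C$ as the cover. This deletes at most $\epsilon|C|/4$ further vertices, for a total of at most $\epsilon\mu(G)$.
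\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau_0,\dots,\tau_r$ be the sequence $W,W/2,\dots,1,0$. Put $w^j=w-\tau_j$ and $\epsilon'=\epsilon/(4r)$. We construct matchings $A_j$, using only edges of positive $w^j$-weight, such that
\[
w^j(A_j)\ge\OPT(w^j)-E_j,\qquad\text{where }E_j=4j\epsilon'\,\OPT(w).
\]
We take $A_0=\emptyset$ and output $A_r$.

For $j\ge1$, write $A=A_{j-1}$ and $\Delta=\tau_{j-1}-\tau_j$. Apply Theorem~\ref{thm:exact}, with $\epsilon'$ and $w^j$, to the edges of positive $w^j$-weight. This gives a set $R$ and a $w^j$-optimal matching $B$ of $G-R$. All these edges have $w(e)\ge\Delta$, so $\Delta|R|\le\epsilon'\OPT(w)$.

We use the following exchange in the analysis. Take two matchings, the second of which avoids $R$. Swap their edges on each component of the symmetric difference that meets $R$. These components are at most $|R|$ paths. Afterwards the first matching avoids $R$, each size has changed by at most $|R|$, and the sum of the weights is unchanged.

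Exchange $(A,B)$ to get $(A',B')$. Then take a $w^j$-optimal matching $M^*$ of $G$, and exchange $(M^*,A')$ to get $(M',A'')$. We have
\[
w^j(B')+w^j(M')+w^j(A'')=w^j(M^*)+w^j(B)+w^j(A).
\]
Since $M'$ avoids $R$, we have $w^j(M')\le w^j(B)$. Also $w^{j-1}(A'')\le w^{j-1}(A)+E_{j-1}$ and $|A''|\le|A|+2|R|$. These give $w^j(A'')\le w^j(A)+E_{j-1}+2\Delta|R|$. Hence the matching $B'\subseteq A\cup B$ satisfies
\[
w^j(B')\ge\OPT(w^j)-E_{j-1}-2\epsilon'\OPT(w).
\]

The graph $A\cup B$ consists of paths and cycles. Divide its long components into segments of between $1/\epsilon'$ and $O(1/\epsilon')$ edges, and drop a lightest edge of each segment. This loses at most $\epsilon'w^j(A\cup B)\le2\epsilon'\OPT(w)$. The remaining components have $O(1/\epsilon')$ edges, and we solve them exactly to obtain $A_j$. Since $r=O(\log n)$, the total time is $\tO(\epsilon^{-2})$.
\end{proof}

\section{The Analysis of the Scaling Algorithm}\label{app:scaling}

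\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
We use induction on the scales. In the first scale, $w_\delta=2\delta$ on every edge and $\obj=2\delta c$, so (a) holds.

Suppose that (a) holds for a scale, and fix an optimal matching for $w_\delta$. It covers at most $2c$ vertices. At the start of the scale, the $y$-values of the other vertices total at most $\obj-\OPT(w_\delta)\le8\delta c$. So at most $10c$ vertices have $y>0$ at that time, and $f\le10c$ throughout the scale. A vertex counted in (b) is matched, or is the base of a hole, or is the base of a nontrivial free node. There are at most $2c+10c+c=N$ such vertices. This proves (b).

By (a) and feasibility, $\obj$ drops by at most $8\delta c$ during Step 2. Hence $\Pi\le\delta c$. Deleting the base of an odd set does not change $\lfloor|B|/2\rfloor$. At most one matched edge leaves each blossom. After Step 3 we therefore have
\begin{equation}\label{eq:end}
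\obj=\sum_{e\in M}yz(e)+\sum_{v\text{ free}}y(v)\le w_\delta(M)+\delta|M|+\Pi\le w_\delta(M)+2\delta c .
\end{equation}
If the algorithm returns here, then in the remaining graph
\[
\OPT(w)\le\obj\le w(M)+4\delta c<w(M)+1 .
\]
The weights are integers, so $M$ is optimal. Each scale deletes at most $N/K$ vertices, so $|R|\le\epsilon c/4$. This proves (c).

Otherwise let $\delta'=\delta/2$. Then $w_\delta-\delta\le w_{\delta'}\le w_\delta$. So the duals are feasible for $w_{\delta'}$, and \eqref{eq:end} gives $\obj\le\OPT(w_{\delta'})+6\delta'c$.

The weights in Step 4 are multiples of $2\delta'$, so (B2) applies. The old $z$-values inside $B$ form a feasible dual for these weights. Replacing them by an optimal dual does not increase $\obj$. Edges between old nodes stay feasible, because $y$ only increases. The new blossom edges have $yz(e)=w_{\delta'}(e)$, and the new nodes have at most $s$ vertices. After Step 1 we have $\Pi=0$. So (a) holds for the next scale.
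\end{proof}

\section{The Path Search Algorithms}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $\xi$ be a sufficiently small inverse polynomial in $n$. Ignore arcs of capacity less than $\xi$, each of which adds at most $\xi$ to the cut. Ignore isolated points too. We work in the box $\phi_e\in[\xi,\mathrm{cap}(e)]$, $\pi_v\in[0,1]$. Define
\[
\mathcal L(\phi,\pi)=\sum_e\phi_e(\nabla_e\pi-\gamma),\qquad
\mathcal R(\phi,\pi)=\sum_e\phi_e\Bigl(18\ln\frac{\phi_e}{\xi}-18+\sum_{v\in e}\pi_v^2\Bigr).
\]
Then $\val_\gamma(\phi)=\min_\pi\mathcal L(\phi,\pi)$.

For $x>0$ and $0\le r\le1$, the Hessian of $xr^2+9x\ln x$ has a positive diagonal and determinant $18-4r^2>0$. So $\mathcal R$ is convex. Also $-18\xi m_0\le\mathcal R\le O(\log n)\|\phi\|_1$, where $m_0$ is the number of arcs.

We compute pairs $(\phi^j,\pi^j)$ for $j=1,\dots,T$. The $j$th pair approximately minimizes the convex function
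\[
\mathcal F_j(\phi,\pi)=\mathcal R(\phi,\pi)+\sum_{i\le j}\bigl(\mathcal L(\phi^i,\pi)-\mathcal L(\phi,\pi^i)\bigr).
\]
This condition is implicit, because $\mathcal F_j$ depends on the $j$th pair. By the first-order conditions, a pair is an exact minimizer if
\[
\phi^j_e=\xi\exp\Bigl(\frac1{18}\Bigl[\sum_{i\le j}(\nabla_e\pi^i-\gamma)-\sum_{v\in e}(\pi^j_v)^2\Bigr]\Bigr),
\qquad
\pi^j_v=\frac{\sum_{i\le j}\mathrm{ex}_{\phi^i}(v)}{2\sum_{e\ni v}\phi^j_e},
\]
where each right side is clipped to its interval.

Changing $\pi^j$ by $\rho$ in the maximum norm changes the logarithm of the first expression by at most $6\rho/18$. View the second expression as a function of $\ln\phi^j$. Wherever its value lies in $[0,1]$, its gradient has $\ell_1$-norm at most $1/2+1$. So after clipping it is $3/2$-Lipschitz. Alternating the two updates is therefore a contraction with factor $1/2$.

Each update takes $O(1)$ rounds. With $O(\log n)$ updates and $O(\log n)$-bit numbers, we come within any prescribed inverse polynomial of the fixed point. All gradients are polynomially bounded on the box. So we can ensure that $\mathcal F_j(\phi^j,\pi^j)\le\min\mathcal F_j+\xi$, where $\mathcal F_j$ is defined from the pairs actually computed.

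We now use the be-the-leader argument \cite{KV05}. The $j$th summand of $\mathcal F_j$ vanishes at $(\phi^j,\pi^j)$. Hence $\min\mathcal F_j\ge\min\mathcal F_{j-1}-\xi$, and so $\mathcal F_T\ge-(18m_0+T)\xi$ on the whole box. Let $(\bar\phi,\bar\pi)$ be the average of the pairs. For a suitable $T=O(\gamma^{-1}\log n)$, every $(\phi,\pi)$ in the box satisfies
\[
\mathcal L(\phi,\bar\pi)-\gamma\|\phi\|_1\le\mathcal L(\bar\phi,\pi)+O(m_0\xi).
\]
Maximize the left side over $\phi$ and minimize the right side over $\pi$. This gives $\cut_\gamma(\bar\pi)\le\val_\gamma(\bar\phi)+O(m_0\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
For each unit, take two copies of its spanning tree. Direct the first toward the root and the second away from it. Add a \emph{central arc} from the first root to the second. An arc of the unit graph runs from the second copy of its tail unit to the first copy of its head unit. Attach source arcs at the first roots of sources and sink arcs at the second roots of sinks. All capacities are $1$. Apply Lemma~\ref{lem:flow} with $\gamma=1/(12L)$.

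\emph{Prices.} Charge $(\nabla_e\pi-2\gamma)^+$ to the unit at the head of $e$, or to the unit at its tail if $e$ is a sink arc. A source--sink path whose units have total size $r$ corresponds to at most $3r$ arcs, with total drop $1$. Its units are thus charged at least $1-r/(2L)$. Round each unit's charge down to a multiple of $1/(2L)$ to obtain $\lambda$. Every source--sink path then has length at least $1$, and $|\lambda|\le\cut_\gamma(\pi)$.

\emph{Rounding.} Truncate $\phi$ to multiples of $2^{-b}$, where $b=O(\log n)$ makes the loss an arbitrarily small inverse polynomial. Let $\ell=\lceil4b/\gamma\rceil$. For $j=b,\dots,1$, do the following.

Take the arcs whose flow is an odd multiple of $2^{-j}$. Pair them at each point, ignoring directions and leaving at most one unpaired. This forms trails. Divide each trail with at least $\ell$ arcs into segments of between $\ell$ and $O(\ell)$ arcs, and regard each shorter trail as one segment. Push $2^{-j}$ units along each segment in one of its two directions. All flows become multiples of $2^{-j+1}$ in $[0,1]$.

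At a point with an unpaired arc, the excess is an odd multiple of $2^{-j}$, so the push on that arc cannot reverse its sign. If we ignore the division points, the change in value is therefore linear in the pushes. Each segment chooses a direction with nonnegative contribution to $\val_{\gamma'}$. Here $\gamma'$ starts at $\gamma$ and is reduced by $2/\ell$ just before each $j$ is processed.

There are at most $2^j\|\phi\|_1/\ell$ division points, and each costs at most $2\cdot2^{-j}$. The reduction of $\gamma'$ pays for this loss. We end with an integral flow $\phi'$ whose value $\val_{\gamma/2}(\phi')$ is at least $\val_\gamma$ of the truncated flow.

\emph{Paths.} Pair incoming with outgoing flow arcs at each point, and follow the trail from each used source arc for $2/\gamma$ arcs. At most $\sum_v\mathrm{ex}_{\phi'}(v)^+$ trails stop at a point. At most $(\gamma/2)\|\phi'\|_1$ trails are longer than $2/\gamma$. So at least $\val_{\gamma/2}(\phi')$ trails reach a sink arc, and these form $\mathcal P$. The central arcs make them unit-disjoint.

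Thus $|\lambda|<|\mathcal P|+1/(2L)$. Since $|\lambda|$ is a multiple of $1/(2L)$, we get $|\lambda|\le|\mathcal P|$. All steps take $\tO(L)$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $d(Q)$ be the least length of a path from a source to the unit $Q$. A path of length at most $1/2$ contains at most $L/2$ vertices. So $O(L)$ rounds of Bellman--Ford, in the network of the preceding proof, find all distances up to $1/2$ and a shortest-path forest.

For a threshold $r$, call $Q$ near if $d(Q)\le r$. Let $X_r$ consist of the other units that are sources or have an arc from a near unit. Let $F_r$ consist of the remaining units. Items 1 and 2 hold for each of the $L$ multiples $r$ of $1/(2L)$ in $[0,1/2)$.

Let $V(r)\le n$ be the number of vertices in units that are not near. Divide $[0,1/2)$ into $J$ equal intervals. One of them, say $[r_0,r_1)$, has $V(r_0)\le2V(r_1)$, because $2^{J-1}>n$.

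A unit $Q$ of length $l$ lies in $X_r$ only when $d(Q)-l\le r<d(Q)$. This holds for at most $2Ll$ thresholds. Averaging over the $L/J$ thresholds in $[r_0,r_1)$, we find one with
\[
|X_r|\le2J\Bigl(|\lambda|+\frac{V(r_0)}L\Bigr)\le2J|\lambda|+\frac{4J}{L}\bigl(\|F_r\|+2s|X_r|\bigr)=2J|\lambda|+\frac{\|F_r\|}{8t}+\frac{|X_r|}{40}.
\]
This implies item 3. The algorithm computes $|X_r|$ and $\|F_r\|$ for all thresholds with $2L$ global sums, and it picks a threshold that satisfies item 3.
\end{proof}

\end{document}
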